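# Decompositions of skew normal distributions into independent summands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of Cramér's decomposition theorem survives for skew normal distributions. A skew normal variable with shape $\lambda\neq0$ is a sum of $n$ independent variables, none of whose characteristic functions decays at a Gaussian rate, if and only if $(n-1)\lambda^2\ge4$. If the summands are only required to have no normal component, the least possible $n$ is $4\lambda^{-2}+O(\log(1/|\lambda|))$ as $\lambda\to0$. The exact threshold is extended to the multivariate families MSN and CFUSN. We also show that the half-normal distribution is decomposable, and is in fact an infinite convolution.

## 1. Introduction

We study the ways in which a skew normal variable can be written as a sum of independent variables. One way is standard: $X=\mu+\Delta H+G$, where $H$ is half-normal and $G$ is normal with variance $\Gamma$. Jain et al. (2019) state their identifiability conditions for skew normal mixtures in terms of $\Gamma$, which they recover from the asymptotics of the characteristic function (CF) and the moment generating function (MGF). It is natural to ask what happens to $\Gamma$ when components are added instead of mixed. If a sum of independent variables is skew normal, must its normal part be visible in one of the summands?

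Without skewness the answer is yes, because every summand of a normal variable is normal (Cramér, 1936). For general distributions, it is classical that a sum can have a normal component although its summands have none (Lukacs, 1970; Linnik and Ostrovskii, 1977). Variables without a normal component, called Gaussian-free, also arise in independent component analysis (Forré, 2026). The closest result for the skew normal family is that its non-normal members are not infinitely divisible (Domínguez-Molina and Rocha-Arteaga, 2007; Kozubowski and Nolan, 2008), which Murillo-Salas and Rubio (2011) extended to other skewing mechanisms. To our knowledge, the summands of these distributions have not been studied, and it has not been decided whether $H$ itself is decomposable.

Theorem 1 expands $H$ into independent terms, much as a uniform variable is expanded into binary digits. Our main result is Theorem 2. It shows that a decomposition into $n$ summands can hide at most $(n-1)\Delta^2/4$ of $\Gamma$ from the decay rates of their CFs, and that every amount up to this bound and not exceeding $\Gamma$ can be hidden. For two summands this gives a sharp threshold at $|\lambda|=2$. Theorem 3 treats normal components, and Theorem 4 treats the multivariate families. Section 3 describes the form of a summand, Section 4 contains the theorems, and Section 5 supplies the constructions.

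Two of our tools are borrowed. The Wiener–Hopf splitting in Lemma 4 is the one used for ladder heights of random walks (Feller, 1971). Constructing CFs with prescribed zeros by saddle point estimates, as in Lemma 6, is a technique from the arithmetic of distributions (see Ostrovskii, 1986).

## 2. Problem Statement

A *decomposition* of a random variable or vector $X$ is a list of independent *summands* $X_1,\dots,X_n$ whose sum has the distribution of $X$. A nondegenerate $X$ is *indecomposable* if it has no decomposition into two nondegenerate summands. For a real random variable $Y$, define the *decay rate* and the *normal content* by
$$
\rho(Y)=\liminf_{t\to\infty}\frac{-2\log|CF_Y(t)|}{t^2},\qquad v(Y)=\sup\{v\ge0: N(0,v)\text{ is a summand of }Y\}.
$$
We have $0\le v(Y)\le\rho(Y)$. Both quantities are multiplied by $a^2$ when $Y$ is replaced by $aY+b$. We call $Y$ *Gaussian-free* if $v(Y)=0$.

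The families SN (Azzalini, 1985), MSN (Azzalini and Dalla Valle, 1996) and CFUSN (Arellano-Valle and Genton, 2005) share the representation
$$
X=\mu+L\mathbf H+G. \tag{1}
$$
Here $\mathbf H$ is a vector of independent copies of $H=|N(0,1)|$, and $G\sim N(0,\Gamma)$ is independent of $\mathbf H$, with $\Gamma\succ0$. In the parametrization of Jain et al. (2019), $L$ and $\Gamma$ are as follows.

| Family | $L$ | $\Gamma$ |
|---|---|---|
| SN$(\mu,\omega,\lambda)$ | $\Delta=\omega\lambda/\sqrt{1+\lambda^2}$ | $\omega^2-\Delta^2$ |
| MSN$(\mu,\Omega,\Lambda)$ | $\Delta=\Omega^{1/2}\Lambda/\sqrt{1+\Lambda'\Lambda}$ | $\Omega-\Delta\Delta'$ |
| CFUSN$(\mu,\Omega,\Lambda)$ | $\Lambda$ | $\Omega-\Lambda\Lambda'$ |

In the univariate case $\Delta^2=\lambda^2\Gamma$ and $v(X)=\rho(X)=\Gamma$. We ask which values $\rho(X_i)$ and $v(X_i)$ can take in a decomposition of $X$.

We use three classical facts (Lukacs, 1970, Chapters 6 and 8).

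- **(F1)** If the MGF of $X$ is entire of order at most $2$, so is the MGF of every summand.
- **(F2)** An entire MGF of an infinitely divisible distribution has no zeros.
- **(F3)** (Khinchin) A nondegenerate distribution with no nondegenerate infinitely divisible summand is a finite or countable convolution of indecomposable distributions.

Throughout, $\iota$ is the imaginary unit, $\phi$ and $\Phi$ are the standard normal pdf and cdf, and $\mathbb N=\{1,2,\dots\}$. The positive constants $c,C$ are absolute and $C_k$ depends only on $k$. Their values may change from line to line.

## 3. Summands and the zeros of the moment generating function

The MGF of $H$ is $M(s)=2e^{s^2/2}\Phi(s)$. In this section we show that a decomposition amounts to a division of the zeros of $M$ and of one real parameter.

Let $\Pi=\{\operatorname{Re}s\ge0\}$. The function $M(-s)$ is bounded on $\Pi$, and $\operatorname{Re}M(-\iota t)=e^{-t^2/2}$. The Poisson formula therefore gives $\operatorname{Re}M(-s)>0$ on $\Pi$. Integration by parts gives $M(-s)\sim\sqrt{2/\pi}\,s^{-1}$ as $s\to\infty$ in $\Pi$. With the principal logarithm, put
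$$
h(s)=s^2/2+\log2-\log M(-s),\qquad s\in\Pi .
$$
Then $e^{-h(s)}=\Phi(-s)$, and
$$
M(s)=M(-s)\big(e^{h(s)}-1\big),\qquad h'(s)=\frac{\phi(s)}{\Phi(-s)}=\frac{\sqrt{2/\pi}}{M(-s)}. \tag{2}
$$
On the imaginary axis,
$$
h(\iota t)=\log(2\cos\theta)+\iota\theta,\qquad \theta=\theta(t)=\arctan\int_0^t\sqrt{2/\pi}\,e^{u^2/2}du. \tag{3}
$$

The zeros of $M$ are rescaled zeros of the complementary error function, whose asymptotics are known (Fettis et al., 1973). We need the following indexing of them. Let $\zeta(u)=(1+\iota)\sqrt{2\pi u}$.

**Lemma 1.** *For each $m\in\mathbb N$ the equation $h(s)=2\pi\iota m$ has exactly one solution $z_m$, and it lies in the open first quadrant. The zeros of $M$ are the points $z_m,\bar z_m$, and they are simple. Moreover,*
$$
z_m^2=4\pi\iota m+O(\log(m+1)),\qquad z_m=\zeta(m)+O(1).
$$

*Proof.* Since $\operatorname{Re}h'>0$ on the convex set $\Pi$, the map $h$ is injective, and $\operatorname{Im}h(s)$ has the sign of $\operatorname{Im}s$. It is proper because $h(s)=s^2/2+O(\log(2+|s|))$.

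The connected open set $U=\{\operatorname{Re}w>\log2\}\cup\{|\operatorname{Im}w|>\pi/2\}$ contains $h(1)$ and, by (3), does not meet $h(\iota\mathbb R)$. Thus $h(\Pi)\cap U$ is nonempty, open and closed in $U$, so it equals $U$. This gives $z_m$.

The function $h$ has no zero, since $h\ge\log2$ on $[0,\infty)$, and $M$ has no zero with $\operatorname{Re}s\le0$. The description of the zeros now follows from (2). The estimates follow from the expansion of $h$ and from $\zeta(m)^2=4\pi\iota m$. ∎

For $A\subseteq\mathbb N$ and $\gamma\in\mathbb R$, define
$$
P_A(s)=\prod_{m\in A}\Big(1-\frac s{z_m}\Big)\Big(1-\frac s{\bar z_m}\Big)e^{2s\operatorname{Re}(1/z_m)},\qquad F_{A,\gamma}(s)=e^{\gamma s^2/2}P_A(s).
$$
By Lemma 1, $\sum|\operatorname{Re}z_m^{-2}|$ and $\sum|z_m|^{-3}$ are finite. Hence the product converges locally uniformly in $s$ and uniformly in $A$. It differs from the canonical product of genus two by a factor $e^{as^2}$ with $a$ real. We have $P_A(0)=1$, $P_A'(0)=0$ and $P_A>0$ on $\mathbb R$. For real $\sigma,t$,
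$$
\frac{|P_A(\sigma+\iota t)|}{P_A(\sigma)}=\prod_{m\in A}\Big|1+\frac{t^2}{(z_m-\sigma)^2}\Big|. \tag{4}
$$

For $k\in\mathbb N$ and $0\le d\le1$, let $\mathcal A(k,d)$ be the family of sets with at most $dk$ elements in each block $\{(b-1)k+1,\dots,bk\}$, $b\in\mathbb N$. Every subset of $\mathbb N$ belongs to $\mathcal A(1,1)$.

**Lemma 2.** *As $t\to\infty$, we have $\log|P_A(\iota t)|\le t^2/8+o(t^2)$ for every $A$. If $A$ is eventually periodic with density $d$, then $\log|P_A(\iota t)|=dt^2/8+o(t^2)$.*

*Proof.* No $z_m^2$ is real, so Lemma 1 gives
$$
\log\Big|1+\frac{t^2}{z_m^2}\Big|=\frac12\log\Big(1+\frac{t^4}{(4\pi m)^2}\Big)+O\Big(\min\Big\{1,\frac{t^2}m\Big\}\frac{\log(m+1)}m\Big).
$$
The errors sum to $O(\log^2t)$. The main term is positive and decreasing in $m$. Its integral over $0<m<\infty$ is $t^2/8$, and its integral over a fixed bounded interval is $O(\log t)$. Both statements follow from (4) by comparing the sum with the integral, period by period in the second case. ∎

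**Lemma 3.** *Let $X=\mu+\sum_{l=1}^pa_lH_l+G$ be a real variable of the form (1), and let $X_1,\dots,X_n$ be a decomposition. Then $X_i-EX_i$ has MGF*
$$
e^{\gamma_is^2/2}\prod_lP_{A_{il}}(a_ls),
$$
*where $A_{1l},\dots,A_{nl}$ partition $\mathbb N$ for each $l$, and $\sum_i\gamma_i=\Gamma+\|a\|^2/4$. Consequently,*
$$
\Gamma-\frac{n-1}4\|a\|^2\le\sum_{i=1}^n\rho(X_i)\le\Gamma. \tag{5}
$$

*Proof.* By Hadamard's theorem, $H-EH$ has MGF $F_{\mathbb N,\gamma}$ for some real $\gamma$. Since $\log|M(\iota t)|=o(t^2)$, Lemma 2 forces $\gamma=1/4$:
$$
E\,e^{s(H-EH)}=F_{\mathbb N,1/4}(s). \tag{6}
$$
We may discard the $a_l$ that vanish. By (F1), the MGFs of the $X_i$ are entire of order at most $2$. They are real on $\mathbb R$, so they share out the conjugate pairs $z_m/a_l,\bar z_m/a_l$ according to multiplicity. Hadamard's theorem gives the stated form, and multiplication gives the value of $\sum\gamma_i$.

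Lemma 2 yields $\rho(X_i)\ge\gamma_i-\|a\|^2/4$, and summation gives the lower bound in (5). The upper bound holds because $\liminf$ is superadditive and $\rho(X)=\Gamma$. ∎

Lemma 3 does not say which of these products are MGFs. That is the main difficulty in what follows.

## 4. Decompositions of skew normal distributions

### 4.1 The half-normal distribution

**Theorem 1.** *There are independent nonnegative variables $D_1,D_2,\dots$, each with an atom at $0$ and a positive density on $(0,\infty)$, such that $\sum_jD_j$ is standard half-normal.*

*Proof.* Let $B_j$ be the set of odd multiples of $2^{j-1}$. Lemma 4 provides $D_j$ of the stated kind such that $D_j-ED_j$ has MGF $F_{B_j,2^{-j}/4}$. Take these variables independent. The $B_j$ partition $\mathbb N$, so the product of the MGFs converges to $F_{\mathbb N,1/4}$. By (6), the series $\sum_j(D_j-ED_j)$ converges in distribution, hence almost surely, to a variable distributed as $H-EH$.

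Fix $J$. With positive probability, $D_1=\dots=D_J=0$ and the remainder of the series, which has mean zero, is nonpositive. Since $H\ge0$, it follows that $\sum_{j\le J}ED_j\le EH$. Thus $\sum_jD_j$ is distributed as $H-b$, where $b=EH-\sum_jED_j\ge0$. The sum is nonnegative, so $b=0$. ∎

**Comment 4.1.** The MGF of the uniform distribution on $[0,1]$ vanishes at the points $\pm2\pi\iota m$, and its $j$th binary digit carries those with $m\in B_j$. Theorem 1 makes the same division in the coordinate $h$. Lewis (1967) studies the factorizations of the uniform distribution. Exponential tilting extends Theorem 1 to every normal distribution truncated on one side. The theorem also shows that each non-normal member of the three families has a nondegenerate summand with an atom.

### 4.2 The univariate family

**Theorem 2.** *Let $X\sim\mathrm{SN}(\mu,\omega,\lambda)$ with $\lambda\ne0$, let $n\ge2$, and let $g_1,\dots,g_n\ge0$. There is a decomposition of $X$ with $\rho(X_i)=g_i$ for all $i$ if and only if*
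$$
\Gamma-\frac{n-1}4\Delta^2\le g_1+\dots+g_n\le\Gamma .
$$
*It can then be chosen with $v(X_i)=g_i$ as well. In particular, there is a decomposition into $n$ summands of decay rate zero if and only if $(n-1)\lambda^2\ge4$.*

*Proof.* Necessity is (5). For sufficiency, apply an affine map so that $\mu=0$ and $\Delta=1$. Then $\kappa=\Gamma-\sum g_i$ lies in $[0,(n-1)/4]$. By Lemma 7, $H+N(0,\kappa)$ has a decomposition $Y_1,\dots,Y_n$ with $\rho(Y_i)=0$. Obtain $X_i$ by adding to $Y_i$ an independent $N(0,g_i)$ variable. This is a decomposition of $X$, and $g_i\le v(X_i)\le\rho(X_i)=g_i$. The last statement follows from $\Delta^2=\lambda^2\Gamma$. ∎

A positive decay rate does not by itself imply a normal component. Nevertheless, the constant $1/4$ also governs the normal content. Let $n(\lambda)$ be the least number of Gaussian-free summands into which $\mathrm{SN}(\mu,\omega,\lambda)$ can be decomposed.

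**Theorem 3.** *Let $X\sim\mathrm{SN}(\mu,\omega,\lambda)$ with $\lambda\neq0$.*

1. *Every decomposition into $n\ge2$ summands satisfies*
$$
\sum_iv(X_i)\ge\Gamma-\Big(\frac{n-1}4+C\log n\Big)\Delta^2 .
$$
2. *We have $2\le n(\lambda)\le1+\lceil4\lambda^{-2}\rceil$, and $n(\lambda)=4\lambda^{-2}+O(\log(1/|\lambda|))$ as $\lambda\to0$.*
3. *The distribution of $X$ is a finite or countable convolution of indecomposable distributions.*

*Proof.* **Statement 1.** Let $\Delta=1$, and write the centered MGF of $X_i$ as $F_{A_i,\gamma_i}$, using Lemma 3.

Put $\varepsilon_m=(\operatorname{Im}z_m)^{-2}\le C/m$. Then $F_{\{m\},\varepsilon_m}$ is an MGF. Indeed, Fourier inversion shows that, up to a shift, it belongs to the density proportional to
$$
(x-\varepsilon_m\operatorname{Re}z_m)^2e^{-x^2/(2\varepsilon_m)}.
$$
Apply Lemma 6 (Statement 1) with $k=d=1$ and $\eta=1/n$. It gives $m_0\le Cn^4$ such that $F_{A,1/4+1/n}$ is an MGF whenever $A\subseteq[m_0,\infty)$. Multiplying these MGFs, we find that $F_{A_i,\gamma_i^*}$ is an MGF, where
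$$
\gamma_i^*=\frac14+\frac1n+\sum_{m\in A_i,\ m<m_0}\varepsilon_m .
$$
Hence $v(X_i)\ge\gamma_i-\gamma_i^*$. The $A_i$ are disjoint, so $\sum\gamma_i^*\le n/4+C\log n$. Since $\sum\gamma_i=\Gamma+1/4$, the statement follows.

**Statement 2.** The first two bounds follow from $v(X)>0$ and Theorem 2. Statement 1 gives $\lambda^{-2}\le(n(\lambda)-1)/4+C\log n(\lambda)$. Inserting the upper bound for $n(\lambda)$ in the logarithm gives the asymptotic formula.

**Statement 3.** Decompose $X$ into Gaussian-free summands. By (F1), (F2) and Hadamard's theorem, an infinitely divisible summand of any of them is normal, and hence degenerate. Now apply (F3) to each. ∎

### 4.3 The multivariate families

**Theorem 4.** *Let $X$ have the form (1), let $n\ge2$, and put $S=\Gamma-\frac{n-1}4LL'$.*

1. *Every decomposition into $n$ summands satisfies $\sum_i\rho(t'X_i)\ge t'St$ for all vectors $t$. If $S\succeq0$, a single decomposition attains equality for all $t$.*
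2. *There exist a decomposition into $n$ summands and a vector $t\ne0$ with $\rho(t'X_i)=0$ for all $i$ if and only if $S$ is not positive definite.*

*For MSN the last condition is $(n-1)\Lambda'\Lambda\ge4$. For CFUSN it is that the largest eigenvalue of $(n-1)\Lambda'\Gamma^{-1}\Lambda$ is at least $4$.*

*Proof.* Applying (5) to $t'X$ gives the inequality, and with it the necessity in Statement 2.

Let $\kappa$ be the largest number in $[0,(n-1)/4]$ for which $S_\kappa=\Gamma-\kappa LL'\succeq0$. Let $\mathbf Y_1,\dots,\mathbf Y_n$ be independent vectors, where the coordinates of $\mathbf Y_i$ are independent copies of the variable $Y_i$ of Lemma 7. With an independent $G_\kappa\sim N(0,S_\kappa)$, the vectors
$$
X_1=\mu+L\mathbf Y_1+G_\kappa,\qquad X_i=L\mathbf Y_i\quad(i\ge2)
$$
form a decomposition of $X$.

We claim that $\rho(a'\mathbf Y_i)=0$ for every vector $a\ne0$. Let $a_*$ be the least nonzero absolute value of a coordinate of $a$, and put $u_l=\tau_l/a_*$, with $\tau_l$ from Lemma 7. For large $l\equiv i\pmod n$, every nonzero $|a_j|u_l$ lies in $[\tau_l,l\tau_l]$. The CF of $a'\mathbf Y_i$ at $u_l$ therefore has modulus at least $\exp(-\|a\|^2u_l^2/l)$, which proves the claim.

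Thus $\sum_i\rho(t'X_i)=t'S_\kappa t$ for all $t$. If $S\succeq0$, then $S_\kappa=S$. If $S$ is not positive definite, then $S_\kappa$ is singular, and we take $t$ in its null space.

Finally, $S\succ0$ exactly when all eigenvalues of $(n-1)L'\Gamma^{-1}L$ are less than $4$. For MSN, $\Delta'\Gamma^{-1}\Delta=\Lambda'\Lambda$. ∎

**Comment 4.2 (Extension of Theorem 3).** We expect that $F_{A,1/4}$ is an MGF for every $A\subseteq\mathbb N$, but we have not proved this. It would remove the logarithmic term and give $n(\lambda)=1+\lceil4\lambda^{-2}\rceil$ for all $\lambda\ne0$. Theorem 3 establishes this equality for $|\lambda|\ge2$.

## 5. Auxiliary Results

**Lemma 4.** *Let $q=2^{-j}$ with $j\in\mathbb N$, and let $B_j$ be the set of odd multiples of $2^{j-1}$. There is a nonnegative variable $D_j$, with an atom at $0$ and a positive density on $(0,\infty)$, whose centered MGF is $F_{B_j,q/4}$.*

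*Proof.* **Splitting.** By (3), $\operatorname{Re}e^{qh(\iota t)}>0$, so we may define
$$
\chi(t)=\log\big(1+e^{qh(\iota t)}\big)=a(t)+\iota b(t).
$$
Here $e^{qh(\iota t)}=2^qe^{-qt^2/2}M(-\iota t)^{-q}$. All derivatives of $M(-\iota t)$ are bounded and $1/M(-\iota t)=O(1+|t|)$, so $\chi$ is a Schwartz function. Also $\chi(-t)=\overline{\chi(t)}$. Hence $\chi(t)=\int e^{\iota tx}\nu(x)dx$ for a real Schwartz function $\nu$. Put
$$
\chi_+(s)=\int_0^\infty e^{sx}\nu(x)dx\quad(\operatorname{Re}s\le0),\qquad \chi_-(s)=\int_{-\infty}^0e^{sx}\nu(x)dx\quad(s\in\Pi).
$$
These functions are bounded and continuous, and analytic in the open half-planes. Let $W(s)=M(-s)^{-q}e^{-\chi_-(s)}$, which is $O(1+|s|)$ on $\Pi$. On the imaginary axis,
$$
e^{\chi_+(s)}=\big(1+e^{qh(s)}\big)e^{-\chi_-(s)}=e^{-\chi_-(s)}+2^qe^{qs^2/2}W(s). \tag{7}
$$

**The real part of $W$ is positive.** The function $\arg W=-q\arg M(-s)-\operatorname{Im}\chi_-(s)$ is bounded and harmonic. Its boundary values are odd in $t$ and equal
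$$
q\theta(t)-\tfrac12b(t)+\tfrac12\tilde a(t),
$$
where $\tilde a$ is the Hilbert transform of $a$. For $t>0$ we have $0\le b\le q\theta\le\pi/4$. It is therefore enough to prove $0\le\tilde a(t)\le4.5/\pi$ for $t>0$, because $\pi/4+2.25/\pi<\pi/2$.

The function $a$ is even. It decreases to $0$ on $(0,\infty)$, since
$$
e^{2a}=1+2(2\cos\theta)^q\cos q\theta+(2\cos\theta)^{2q}.
$$
Also $a(0)\le\log(1+\sqrt2)<0.9$. Writing $a$ as a superposition of indicators of intervals $[-r,r]$, we obtain
$$
\tilde a(t)=\frac1\pi\int_0^\infty\log\Big|\frac{t+r}{t-r}\Big|\,|a'(r)|\,dr\ge0. \tag{8}
$$

Pinelis (2019, Corollary 1.5 of the arXiv version) proved that $|\phi(s)/\Phi(-s)|\le|s+\sqrt{2/\pi}|$ on $\Pi$. Thus $|h'(\iota r)|^2\le r^2+2/\pi$, and
$$
|e^{h(\iota r)}|^2=2\pi|h'(\iota r)|^2e^{-r^2}\le(2\pi r^2+4)e^{-r^2}\le4\pi e^{1/\pi-1}e^{-r^2/2}\le1.6^4e^{-r^2/2}.
$$
Set $y=qr^2$. Using $q\le1/2$ and $|1+e^{qh(\iota r)}|\ge1$, we get
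$$
r|a'(r)|\le qr\,|h'(\iota r)|\,|e^{qh(\iota r)}|\le1.6\,(y+0.16)e^{-y/4}\le6.4\,e^{-0.96}<2.5 .
$$
Hence $\int_0^\infty ra'(r)^2dr\le2.5\,a(0)\le2.25$. Moreover,
$$
\int_0^\infty\log^2\Big|\frac{t+r}{t-r}\Big|\frac{dr}r=2\int_0^\infty\frac{u^2\,du}{\sinh u}=8\sum_{l\ge0}(2l+1)^{-3}<9 .
$$
The Cauchy–Schwarz inequality in (8) gives $\tilde a\le4.5/\pi$. Therefore $\operatorname{Re}W>0$ on $\Pi$.

**The distribution.** The function $e^{\chi_+}$ is the transform of the finite signed measure
$$
\xi=\delta_0+\sum_{l\ge1}\frac{(\nu\mathbf 1_{(0,\infty)})^{*l}}{l!}.
$$
Likewise, $e^{-\chi_-}$ is the transform of a finite signed measure on $(-\infty,0]$. By (7), the density of $\xi$ at $x>0$ is the inverse transform of $2^qe^{qs^2/2}W(s)$. Moving the line of integration to $\operatorname{Re}s=x/q$ shows that it equals
$$
\frac{2^q}{2\pi}e^{-x^2/(2q)}\int_{\mathbb R}e^{-qt^2/2}\operatorname{Re}W(x/q+\iota t)\,dt .
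$$
This is positive and is $O\big((1+x)e^{-x^2/(2q)}\big)$. Let $D_j$ have distribution $\xi/\xi(\mathbb R)$.

The MGF of $D_j$ is entire of order at most $2$. Up to a constant, it equals $e^{\chi_+}$ on the left half-plane and, by (7) and analytic continuation, $(1+e^{qh})e^{-\chi_-}$ on $\Pi$. Its zeros are therefore simple, and they are the $z_m,\bar z_m$ with $m\in B_j$. By Hadamard's theorem, the centered MGF is $F_{B_j,\gamma}$ for some $\gamma$. The CF tends to $P(D_j=0)>0$ at infinity and $B_j$ has density $q$, so Lemma 2 gives $\gamma=q/4$. ∎

**Notation 5.1.** For nonempty $A\subseteq\mathbb N$ and $\sigma\in\mathbb R$, write $R=\min A+\sigma^2$. Then
$$
\sum_{m\in A}(m+\sigma^2)^{-3/2}\le3R^{-1/2}. \tag{9}
$$
By Lemma 1, for a small absolute $\delta>0$ the convex set $V_m=\{\delta\le\arg z\le\pi/2,\ \operatorname{Im}z\ge\delta\sqrt m\}$ contains $z_m$ and every $\zeta(u)$ with $u\ge m$. On this set,
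$$
|z-\sigma|^2\ge c(m+\sigma^2). \tag{10}
$$

**Lemma 5.** *For nonempty $A\in\mathcal A(k,d)$ and real $\sigma,t$,*
$$
\log\frac{|P_A(\sigma+\iota t)|}{P_A(\sigma)}\le\Big(\frac d8+C_kR^{-1/2}\Big)t^2 .
$$

*Proof.* Let $\ell(z)=\log^+|1+t^2/(z-\sigma)^2|$. Where $\ell>0$, its gradient has norm at most $2t^2|z-\sigma|^{-3}$. By (10), $\ell$ is Lipschitz on $V_m$ with constant $Ct^2(m+\sigma^2)^{-3/2}$.

If $m$ lies in the $b$th block and $bk\le u\le(b+1)k$, then $|z_m-\zeta(u)|\le C_k$. Hence
$$
\ell(z_m)\le\frac1k\int_{bk}^{(b+1)k}\ell(\zeta(u))\,du+C_kt^2(m+\sigma^2)^{-3/2}.
$$
Sum over $m\in A$, noting that each block contributes at most $dk$ terms. The result follows from (4), (9) and the bound $\int_0^\infty\ell(\zeta(u))du\le t^2/8$ of Lemma 8 (Appendix). ∎

**Lemma 6.** *Let $A\in\mathcal A(k,d)$ and $\gamma=d/4+\eta$ with $0<\eta\le1$. Then*
$$
f_{A,\gamma}(x)=\frac1{2\pi}\int_{\mathbb R}F_{A,\gamma}(\iota t)e^{-\iota tx}dt
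$$
*is real and continuous. If it is positive, it is a pdf with MGF $F_{A,\gamma}$. Moreover:*

1. *If $A$ is empty or $\min A\ge C_k\eta^{-4}$, then $f_{A,\gamma}>0$ on $\mathbb R$.*
2. *If $f_{A,\gamma}>0$ on $\mathbb R$, there is $N$ such that $f_{B,\gamma}>0$ on $\mathbb R$ for every $B\in\mathcal A(k,d)$ that agrees with $A$ on $[1,N]$.*

*Proof.* Write $F=F_{A,\gamma}$. Apply Lemma 5 to the part of $A$ beyond a large fixed index, and bound the remaining factors by a polynomial in $t$. This gives
$$
F(\sigma+\iota t)=O(e^{-\eta t^2/4}), \tag{11}
$$
uniformly over $A\in\mathcal A(k,d)$ and bounded $\sigma$. The opening assertions follow by Fourier inversion. The empty set gives a normal density, so we assume $A\neq\emptyset$ in the estimates below.

Let $\Psi=\log F$ near the real axis. By (11) we may move the line of integration, which gives
$$
f_{A,\gamma}(\Psi'(\sigma))=\frac{e^{\Psi(\sigma)-\sigma\Psi'(\sigma)}}{2\pi}\int_{\mathbb R}\psi(t)\,dt,\qquad \psi(t)=\frac{F(\sigma+\iota t)}{F(\sigma)}e^{-\iota t\Psi'(\sigma)} .
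$$
We have $\Psi''(\sigma)=\gamma-2\sum_{m\in A}\operatorname{Re}(z_m-\sigma)^{-2}$. By Lemma 1 and (10),
$$
|\operatorname{Re}(z_m-\sigma)^{-2}|=\frac{|\operatorname{Re}z_m^2-2\sigma\operatorname{Re}z_m+\sigma^2|}{|z_m-\sigma|^4}\le\frac{C(1+|\sigma|)}{(m+\sigma^2)^{3/2}} .
$$
By (9), $|\Psi''|\le C_*$ on $\mathbb R$ for an absolute constant $C_*$.

Suppose that $R\ge C_k\eta^{-4}$, with $C_k$ sufficiently large. Lemma 5 gives $|\psi(t)|\le e^{-\eta t^2/4}$ for all $t$. Letting $t\to0$, we get $\Psi''(\sigma)\ge\eta/2$.

For $|t|\le c\sqrt R$, the distances from $\sigma+\iota t$ to $z_m$ and $\bar z_m$ are at least $|z_m-\sigma|/2$ for all $m\in A$. By (9) and (10), $|\Psi'''(\sigma+\iota t)|\le CR^{-1/2}$ in this range. Taylor's formula and the inequality $|e^w-e^{w'}|\le|w-w'|\max\{|e^w|,|e^{w'}|\}$ now give
$$
\big|\psi(t)-e^{-\Psi''(\sigma)t^2/2}\big|\le CR^{-1/2}|t|^3e^{-\eta t^2/4}.
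$$
The same bound holds for $|t|>c\sqrt R$, because $R\ge1$ and the left side is at most $2e^{-\eta t^2/4}$. Therefore $\int\psi\ge\sqrt{2\pi/C_*}-CR^{-1/2}\eta^{-2}>0$. We have shown that
$$
R\ge C_k\eta^{-4}\quad\Longrightarrow\quad\Psi''(\sigma)\ge\eta/2\ \text{ and }\ f_{A,\gamma}(\Psi'(\sigma))>0. \tag{12}
$$

**Statement 1.** Here (12) applies to every $\sigma$, and $\Psi'$ maps $\mathbb R$ onto $\mathbb R$.

**Statement 2.** Let $\sigma_0=C_k^{1/2}\eta^{-2}$. For every nonempty $B\in\mathcal A(k,d)$, (12) applies when $|\sigma|\ge\sigma_0$. The corresponding $\Psi'$ tends to $\pm\infty$ as $\sigma\to\pm\infty$, and $|\Psi'(\pm\sigma_0)|\le C_*\sigma_0$ because $\Psi'(0)=0$. Hence $f_{B,\gamma}(x)>0$ for $|x|\ge C_*\sigma_0$ and all $B\in\mathcal A(k,d)$.

On the remaining interval, $f_{A,\gamma}$ has a positive minimum. By (11) and dominated convergence, $\sup_x|f_{B,\gamma}(x)-f_{A,\gamma}(x)|\to0$ as $N\to\infty$, uniformly over the sets $B$ in the statement. ∎

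The last lemma passes the zeros from one summand to another on widely separated scales. At any one scale some summand supplies the Gaussian decay of the sum, but no summand supplies it at all scales.

**Lemma 7.** *Let $n\ge2$ and $0\le\kappa\le(n-1)/4$. There are a decomposition $Y_1,\dots,Y_n$ of $H+N(0,\kappa)$ and numbers $\tau_l\to\infty$ such that*
$$
|CF_{Y_i}(t)|\ge e^{-t^2/l}\qquad\text{for }\tau_l\le t\le l\tau_l\text{ and }l\equiv i\pmod n. \tag{13}
$$
*In particular, $\rho(Y_i)=0$ for every $i$.*

*Proof.* If $\kappa=0$, group the terms of Theorem 1 into $n$ sums. Then (13) follows from $|CF_{Y_i}(t)|\ge|M(\iota t)|\ge c/(1+|t|)$.

Let $\kappa>0$. On the segment from $(\frac18,\frac18,0,\dots,0)$ to $(\frac14,\dots,\frac14)$, choose the point $(\gamma_i)$ with $\sum\gamma_i=\kappa+1/4$. Then
$$
0<4\gamma_i\le1,\qquad\gamma_1,\gamma_2>\tfrac18,\qquad\sum_i4\gamma_i>1. \tag{14}
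$$
Call a partition $(A_i)$ of $\mathbb N$ *good* if each $A_i$ is eventually periodic with density $d_i<4\gamma_i$, and $f_{A_i,\gamma_i}>0$ on $\mathbb R$. Empty parts are allowed.

**A good partition exists.** Let $A_1$ be the odd numbers, let $A_2$ be the even numbers, and let the other parts be empty. By Lemma 4 and Theorem 1, $F_{A_1,1/8}$ and $F_{A_2,1/8}$ are the centered MGFs of $D_1$ and $\sum_{j\ge2}D_j$. By (14), each $F_{A_i,\gamma_i}$ is then an MGF multiplied by a nondegenerate normal MGF. Its density is therefore positive.

**Changing the densities.** Let $(A_i)$ be good, and let $(e_i)$ be a rational probability vector with $e_i<4\gamma_i$ for all $i$. Fix a periodic partition $(E_i)$ with these densities. Choose $d_i'$ with $\max\{d_i,e_i\}<d_i'<4\gamma_i$, and then $k$ so large that $A_i,E_i\in\mathcal A(k,d_i')$ for all $i$. If $N$ is a multiple of $k$, the sets
$$
(A_i\cap[1,N])\cup(E_i\cap(N,\infty))
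$$
form a partition and belong to $\mathcal A(k,d_i')$. By Lemma 6 (Statement 2), this partition is good for all large such $N$.

**The induction.** At stage $l$, take $i\equiv l\pmod n$. By (14), the vector $e$ can be chosen with $4\gamma_i-e_i<1/l$. Change the densities to $e$, using some $N\ge l$. For the new set $A_i$, Lemma 2 gives
$$
\log|F_{A_i,\gamma_i}(\iota t)|=-(4\gamma_i-e_i)t^2/8+o(t^2).
$$
We can thus choose $\tau_l\ge l$ such that $|F_{A_i,\gamma_i}(\iota t)|>e^{-t^2/l}$ on $[\tau_l,l\tau_l]$. The products $P_A$ converge on compact sets uniformly in $A$. The inequality therefore persists for every set that agrees with $A_i$ up to some index $N_l$. Make all later changes beyond $N_l$.

Each integer is reassigned only finitely often, so there is a limiting partition $(A_i)$. Each $F_{A_i,\gamma_i}(\iota t)$ is a locally uniform limit of CFs, hence a CF, and it satisfies (13). The product of these CFs is $F_{\mathbb N,\kappa+1/4}(\iota t)$, which by (6) is the CF of $H-EH+N(0,\kappa)$. Adding $EH$ to one summand completes the proof. ∎

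## 6. Conclusions

The parameter $\Gamma$, which separates the components of a skew normal mixture, need not be shared out among the summands of a skew normal variable. Measured by decay rates, the largest possible loss is exactly $\Delta^2/4$ for each additional summand, until $\Gamma$ is exhausted. The same constant holds for normal components up to a logarithmic term, and it gives an exact threshold in both multivariate families. Cramér's theorem thus fails for every $\lambda\neq0$, but it is recovered quantitatively as $\lambda\to0$: about $4/\lambda^2$ summands are needed before all of them can be Gaussian-free.

## Appendix A. An integral inequality

**Lemma 8.** *For all real $\sigma$ and $t$,*
$$
\int_0^\infty\log^+\Big|1+\frac{t^2}{(\zeta(u)-\sigma)^2}\Big|\,du\le\frac{t^2}8 .
$$

*Proof.* Let $t>0$. Write $z=\zeta(u)=(1+\iota)r$, so that $du=r\,dr/\pi=z\,dz/(2\pi\iota)$. Put $s=\sigma+\iota t$ and
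$$
Q=(z-\sigma)^2+t^2=(z-s)(z-\bar s)=t^2+\sigma^2-2\sigma r+2\iota r(r-\sigma).
$$
The integrand is positive exactly when $\operatorname{Re}Q>t^2/2$. This means $r<r_0$, where $r_0=\infty$ if $\sigma\le0$, and $r_0=\sigma/2+t^2/(4\sigma)$ if $\sigma>0$.

The integrand vanishes at $t=0$, and its derivative with respect to $t^2$ is $\mathbf 1_{\{r<r_0\}}\operatorname{Re}(1/Q)\ge0$. By Tonelli's theorem, it suffices to show that the integral $J$ of this derivative is at most $1/8$. Partial fractions give
$$
J=\frac1{2\pi}\operatorname{Im}\int_{r=0}^{r_0}\frac{z\,dz}Q=\frac1{4\pi}\left[\arg Q+\frac\sigma t\log\Big|\frac{z-\bar s}{z-s}\Big|\right]_{r=r_0},
$$
since both terms vanish at $r=0$. The argument is principal because $\operatorname{Re}Q>0$ along the path. If $\sigma\le0$, the bracket equals $\pi/2$, and $J=1/8$.

If $\sigma>0$, we may take $\sigma=1$ by scaling. At $r_0=(t^2+2)/4$ we have
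$$
Q=\frac{\iota(t^2-2\iota)^2}8,\qquad|z-\bar s|^2=\frac{(t^2+2t+2)^2}8,\qquad|z-s|^2=\frac{(t^2-2t+2)^2}8 .
$$
Let $\beta=2\arctan(2/t^2)$. Then $\arg Q=\pi/2-\beta$, and
$$
J=\frac18-\frac{w(t)}{4\pi t},\qquad w(t)=t\beta-\log\frac{t^2+2t+2}{t^2-2t+2}.
$$
We have $w(0+)=w(\infty)=0$ and
$$
w'(t)=\beta-\frac{4t^2+8}{t^4+4}=\beta-\sin\beta-1+\cos\beta .
$$
As a function of $\beta$, the last expression vanishes at $0$, decreases on $(0,\pi/2)$, increases on $(\pi/2,\pi)$, and equals $\pi-2>0$ at $\pi$. Since $\beta$ decreases from $\pi$ to $0$ as $t$ increases, $w'$ is first positive and then negative. Hence $w\ge0$ and $J\le1/8$. ∎
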